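# EXACT CONDITIONS FOR LOWER SEMICONTINUITY OF THE SOLUTION SETS TO QUASIVARIATIONAL INCLUSION PROBLEMS WITH SLOWLY MOVING CONSTRAINTS, AND APPLICATIONS TO TRAFFIC NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lower semicontinuity of the solution sets of parametric quasivariational inclusion problems at solutions that need be neither strict nor isolated. We first extend a sufficient condition of Anh and Khanh to such solutions. We then let the constraints depend on the state through a Lipschitz map into a convex set of constraint parameters. Suppose that the problems with frozen constraints are solvable and have a closed solution map. Then lower semicontinuity holds for all such maps with constant below $1/\kappa$ if and only if the frozen solution sets are $\kappa$-Lipschitz in the constraint parameter and lower semicontinuous in the other parameters. For convex problems in $R^n$ with bounded polyhedral constraints, we give conditions on the data which yield such a $\kappa$ for every constraint matrix. On open domains they are also necessary under a reversibility assumption, which every continuous single-valued variational inequality satisfies. Traffic equilibrium sets are shown to be Lipschitz in the demands when the link interactions are weakly diagonally dominant by rows and columns. The constant in this dominance condition is sharp.

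**Key words.** quasivariational inclusion problems, lower semicontinuity, Lipschitz continuity, retreat directions, quasivariational inequalities, traffic network problems

## 1. Introduction

A solution map is lower semicontinuous when every solution survives small perturbations of the problem. Anh and Khanh [1, Theorem 3.1] established this property for a very general quasivariational inclusion problem. Their key assumption is strictness: at every solution, the inclusion must remain true when its right-hand side is replaced by its interior. As noted in [1, Remark 5.1], this fails for variational inequalities, since testing a solution against itself gives an equality. The substitutes used for traffic networks in [1, Corollaries 5.8 and 5.9] force the equilibrium to be unique.

Stability results were later obtained for variational relations [17] and quasivariational inequalities [2]. Gap functions provide necessary and sufficient conditions, see e.g. [25], but these involve the perturbed solution sets. For polyhedral constraints, Lipschitz results for locally unique solutions are given in [21, 24]. Nonunique solutions have been treated under special structure: weakly analytic objectives [3], separable convex objectives [13, 14], affine and related variational inequalities [15], and strictly monotone or affine link costs [20, 23]. We do not know of an earlier condition on the data that is necessary and sufficient for state-dependent constraints and allows solutions that are neither strict nor isolated.

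Our results are the following.

- Theorem 3.1 contains [1, Theorem 3.1] and also covers nonstrict solutions of convex problems.
- Theorem 4.1 needs no convexity of the inclusion. Under solvability and closedness assumptions, it determines how fast the constraints may move with the state before lower semicontinuity can be lost. In particular, lower semicontinuity for all slow motions forces Lipschitz continuity.
- Theorem 4.2, the main result, concerns convex problems in $R^n$. It gives conditions on the data for lower semicontinuity under all slowly moving bounded polyhedral constraints. For reversible problems on open domains these conditions are necessary, and it suffices to test moving segments.

The necessity statements refer to the whole class of slow motions, not to one prescribed perturbation.

Several ideas come from earlier work. Lemma 2.1 is a local form of the coercivity argument of Blum and Oettli [4]; see [8] for state-dependent constraints. Our chord condition is an analogue of Brown's property (P) of norms [6]. Lemma 2.2 plays the role of the conformal decompositions in [13, 14]. One half of Theorem 4.1 is the standard contraction argument [19]. The other half is in the spirit of radius theorems [9] and uses Ekeland's principle as in regularity theory [16].

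The paper is organized as follows. The remainder of this section contains the problem and the quoted results. Section 2 introduces retreat directions. Section 3 gives the general sufficient condition and Section 4 the characterizations. Section 5 treats quasivariational inequalities and traffic networks.

Let $X$ be a Hausdorff locally convex space, $Z$ a topological vector space, and $Y,\Lambda,M,N$ topological spaces. Let $\emptyset\ne D\subseteq X$, and consider multifunctions
$$S_1,S_2:D\times\Lambda\to2^D,\qquad T:D\times D\times N\to2^Y,\qquad F,G:Y\times D\times D\times M\to2^Z.$$
As in [1], $\alpha_1(A,B)$ means $A\cap B\neq\emptyset$ and $\alpha_2(A,B)$ means $A\subseteq B$. Fix $\alpha\in\{\alpha_1,\alpha_2\}$ and $\mathrm r\in\{\mathrm w,\mathrm s\}$. For $p=(\mu,\eta)\in\Pi:=M\times N$, write $R(x,z,p)$ if
$$\alpha\big(F(y,z,x,\mu),G(y,x,x,\mu)\big)$$
holds for some $y\in T(z,x,\eta)$ (when $\mathrm r=\mathrm w$) or for all such $y$ (when $\mathrm r=\mathrm s$). The problem is

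$(\mathrm P_{\mathrm r\alpha})$ Find $x\in S_1(x,\lambda)$ such that $R(x,z,p)$ holds for all $z\in S_2(x,\lambda)$.

Its solution set is denoted by $S(\lambda,p)$. We put
$$E(\lambda)=\{x\in D\mid x\in S_1(x,\lambda)\},\qquad Q(x,p)=\{z\in D\mid R(x,z,p)\text{ fails}\}.$$
Two special cases, both with $S_1=S_2$ and $G\equiv[0,\infty)$, will be used.

(a) If $F=\{f(x,z,p)\}$ with $f$ real-valued and $p=\mu$, we obtain the quasiequilibrium problem (QEP). Here $R(x,z,p)$ means $f(x,z,p)\ge0$.

(b) If $X=Y=R^n$, $T$ does not depend on $z$, and $F=\{\langle y,z-x\rangle\}$, we obtain the quasivariational inequality (QVI). For $\mathrm r=\mathrm w$ and $T$ with nonempty compact values, it is (QEP) with $f(x,z,p)=\max_{t\in T(x,p)}\langle t,z-x\rangle$.

We abbreviate lower and upper semicontinuous to lsc and usc. A point $x_0\in S(\lambda_0,p_0)$ is *persistent* if each of its neighborhoods meets $S(\lambda,p)$ for all $(\lambda,p)$ near $(\lambda_0,p_0)$. Thus $S$ is lsc at $(\lambda_0,p_0)$ exactly when all solutions there are persistent. Following [1], $S$ is *$U$-lower-level closed* at $(\lambda_0,p_0)$ if the inclusion $S(\lambda_\gamma,p_\gamma)\subseteq\operatorname{cl}U$ passes to the limit along every net tending to $(\lambda_0,p_0)$. Lipschitz continuity of multifunctions refers to the Hausdorff distance $H$.

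**Proposition 1.1.**

(i) ([5]) *Let $B\subseteq X$ be nonempty, compact and convex, and let $\Phi:B\to2^B$ have convex values. If each point of $B$ has a neighborhood on which the values of $\Phi$ have a common point, then $\Phi$ has a fixed point.*

(ii) ([10]) *Let $g$ be continuous and bounded below on a complete metric space with metric $\varrho$. For each $a$ there is $\bar a$ such that $g(\bar a)+\varrho(\bar a,a)\le g(a)$, and $g(c)+\varrho(c,\bar a)>g(\bar a)$ for all $c\ne\bar a$.*

(iii) (successive approximation, see [19]) *Let $\Phi$ be a $\theta$-Lipschitz multifunction of a complete metric space into itself, with nonempty closed values and $\theta<1$. Then $\Phi$ has fixed points, and $\operatorname{dist}(x,\operatorname{Fix}\Phi)\le\operatorname{dist}(x,\Phi(x))/(1-\theta)$ for all $x$.*

(iv) ([22]) *The Steiner point of a nonempty compact convex subset of $R^n$ belongs to the set and is a Lipschitz function of the set.*

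## 2. Retreat directions

In this section $D$ is convex.

**Definition 2.1.** The relation $R$ is *convex at $p$* if $Q(\cdot,p)$ has open graph in $D\times D$ and, for each $x\in D$, we have $x\notin Q(x,p)$ and both $Q(x,p)$ and $Q(x,p)\cup\{x\}$ are convex.

In this case $z\in Q(x,p)$ implies $(x,z]\subseteq Q(x,p)$.

**Definition 2.2.** Let $R$ be convex at $p$, and let $x\in D$ and $v\in X$.

(i) $v$ is *feasible* at $x$ if $x+tv\in D$ for some $t>0$.

(ii) $v$ is *improving* at $(x,p)$ if $x+tv\in Q(x,p)$ for some $t>0$, and hence for all small $t>0$. It is *nonimproving* if it is feasible and not improving.

(iii) $v$ is a *retreat direction* at $(x,p)$ if $u+v$ is improving whenever $u$ is improving and $u+v$ is feasible.

These notions are invariant under multiplication by positive numbers. If $K\subseteq D$ is convex and $x\in K$, then $Q(x,p)\cap K=\emptyset$ if and only if $z-x$ is nonimproving for all $z\in K$.

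For $X=R^n$, with Euclidean norm $|\cdot|$, a *gauge* is any positive function $\delta$ on the unit sphere. It need not be continuous or bounded away from zero. For a unit vector $d$, define the open cone
$$\Gamma_\delta(d)=\{s(d+k)\mid s>0,\ k\perp d,\ |k|<\delta(d)\}.$$

**Definition 2.3.** Let $X=R^n$ and let $R$ be convex at every $p$.

(i) $R$ satisfies the *chord condition* at $p_0$ if, whenever $x,y\in D$ are distinct and $y-x$ is nonimproving at $(x,p_0)$, the vector $x-y$ is a retreat direction at all $(y',p)\in D\times\Pi$ near $(y,p_0)$.

(ii) $R$ satisfies the *cone condition* with gauge $\delta$ if, whenever a unit vector $d$ is nonimproving at $(x,p)$, the vector $-d$ is a retreat direction at $(y,p)$ for all $y\in D\cap(x+\Gamma_\delta(d))$.

(iii) For open $D$, $R$ is *reversible* if $-d$ is a retreat direction at $(y,p)$ whenever $d$ is nonimproving at $(y',p)$ for all $y'$ near $y$.

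**Remark 2.1.** If $\Pi$ is a singleton, the cone condition implies the chord condition, because the cones $\Gamma_\delta(d)$ are open.

**Proposition 2.1.** *For* (QEP), *assume that $f(x,x,p)=0$, $f(x,\cdot,p)$ is convex and $f(\cdot,\cdot,p)$ is usc. Then $R$ is convex at every $p$. If $D\subseteq R^n$ is open, then $R$ is reversible in each of the following cases:*

(i) *$f$ is pseudomonotone, i.e. $f(x,y,p)\ge0$ implies $f(y,x,p)\le0$;*

(ii) *each $f(x,\cdot,p)$ is differentiable.*

*Proof.* The first assertion is immediate. Let $d$ be nonimproving at $(y',p)$ for all $y'$ near $y$.

(i) For small $s>0$, the point $w=y-sd$ satisfies $f(w,y,p)\ge0$. Hence $f(y,w,p)\le0$. If $z=y+tu\in Q(y,p)$ with $t>0$, convexity gives $(z+tw)/(1+t)\in Q(y,p)$. So $u-sd$ is improving, and $-d$ is a retreat direction.

(ii) Let $g$ be the gradient of $f(y,\cdot,p)$ at $y$. The improving directions are those $u$ with $\langle g,u\rangle<0$. Since $\langle g,d\rangle\ge0$, this set is stable under subtraction of $d$. □

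In particular, (QVI) with a continuous single-valued operator on an open convex set is convex and reversible, without any monotonicity.

**Lemma 2.1.** *Let $R$ be convex at $p$. Let $C\subseteq D$ be convex, let $V\subseteq X$ be open and convex, and suppose that $B=C\cap\operatorname{cl}V$ is nonempty and compact. Let $K:B\to2^C$ be lsc, with closed graph and with convex values that meet $V$. Assume that*

$(*)$ *for each $y\in B\setminus V$ with $y\in K(y)$ and $Q(y,p)\cap K(y)\ne\emptyset$, there is $w\in K(y)\cap V$ such that $w-y$ is a retreat direction at $(y,p)$.*

*Then some $y\in B$ satisfies $y\in K(y)$ and $Q(y,p)\cap K(y)=\emptyset$.*

*Proof.* Suppose not, and drop $p$ from the notation. The set $B_0=\{y\in B\mid y\in K(y)\}$ is compact. Since $K$ is lsc and $Q$ has open graph, the set
$$O=\{y\in B\mid Q(y)\cap K(y)\cap V\neq\emptyset\}$$
is open in $B$.

We claim that $B_0\subseteq O$. Let $y\in B_0$ and choose $z\in Q(y)\cap K(y)$. If $y\in V$, the points of $(y,z]$ near $y$ show that $y\in O$. Otherwise take $w$ from $(*)$. For large $t$, the point $z'=(z+tw)/(1+t)$ lies in $K(y)\cap V$, and $z'-y$ is improving. As $(y,z']\subseteq K(y)\cap V$, again $y\in O$.

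Choose a closed neighborhood $B_1$ of $B_0$ in $B$ with $B_1\subseteq O$. The set
$$\{y-z\mid y\in\operatorname{cl}(B\setminus B_1),\ z\in K(y)\cap B\}$$
is compact and omits $0$. It therefore misses some open convex neighborhood $W$ of $0$. Define the convex-valued map
$$\Phi(y)=\begin{cases}B\cap Q(y),&y\in B_1,\\ B\cap\big((K(y)\cap V)+W\big),&y\in B\setminus B_1.\end{cases}$$
Given $y\in B$, choose $z\in K(y)\cap V$, taking it also in $Q(y)$ if $y\in B_1$. Then $z\in\Phi(y')$ for all $y'$ near $y$, because $K$ is lsc, $Q$ has open graph and $B_1$ is closed. By Proposition 1.1(i), $\Phi$ has a fixed point. This is impossible in $B_1$, since $y\notin Q(y)$, and impossible outside $B_1$, by the choice of $W$. □

For a matrix $A$ with rows $a_i\in R^n$, put $K_A(b)=\{z\mid Az\le b\}$. Right-hand sides carry the maximum norm $\|\cdot\|$.

**Lemma 2.2.** *For each matrix $A$ and gauge $\delta$ there is $\kappa=\kappa(A,\delta)>0$ with the following property. If $x\in K_A(b)$, $y\in K_A(b')$ and $|y-x|>\kappa\|b-b'\|$, then there is a unit vector $d$ such that $y-x\in\Gamma_\delta(d)$ and, for all small $t>0$,*
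$$x+td\in K_A(b),\qquad y-td\in K_A(b'),\qquad |y-td-x|<|y-x|.$$

*Proof.* For a unit vector $d$, let $\sigma(d)$ be the least nonzero number among the $|\langle a_i,d\rangle|$, with $\sigma(d)=1$ if $Ad=0$. The unit vectors $e\in\Gamma_\delta(d)$ with $\|A(e-d)\|<\sigma(d)/2$ form an open neighborhood $U_d$ of $d$ in the sphere. Choose a finite subcover $U_{d_1},\dots,U_{d_q}$ and put $\kappa=2/\min_j\sigma(d_j)$.

Let $\beta=\|b-b'\|$, and take $d=d_j$ with $(y-x)/|y-x|\in U_d$. If $\langle a_i,d\rangle>0$, then
$$\langle a_i,y-x\rangle>|y-x|\sigma(d)/2>\beta,$$
so $\langle a_i,x\rangle<b_i'-\beta\le b_i$. If $\langle a_i,d\rangle<0$, we obtain in the same way $\langle a_i,y\rangle<b_i-\beta\le b_i'$. This proves the two inclusions. The last inequality follows from $\langle y-x,d\rangle>0$. □

Taking for $y$ the point of $K_A(b')$ nearest to $x$ recovers Hoffman's classical inequality:
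$$\operatorname{dist}(x,K_A(b'))\le\kappa\|b-b'\|\quad\text{if }x\in K_A(b)\text{ and }K_A(b')\ne\emptyset.\tag{2.1}$$

## 3. Lower semicontinuity at nonstrict solutions

Fix $(\lambda_0,p_0)$. For $V\subseteq X$, call a net $(\lambda_\gamma,p_\gamma)\to(\lambda_0,p_0)$ *$V$-critical* if $E(\lambda_\gamma)\cap\operatorname{cl}V\not\subseteq S(\lambda_\gamma,p_\gamma)$ for all $\gamma$. Convexity and compactness will be required only if such nets exist.

**Theorem 3.1.** *Let $U\subseteq X$. Assume for $(\mathrm P_{\mathrm r\alpha})$ that each $x_0\in S(\lambda_0,p_0)\setminus\operatorname{cl}U$ has a base of open convex neighborhoods $V$ such that*

(i) *$E(\lambda)\cap V\ne\emptyset$ for all $\lambda$ near $\lambda_0$,*

*and, for every $V$-critical net $(\lambda_\gamma,p_\gamma)$,*

(ii) *$D$ is convex and $D\cap\operatorname{cl}V$ is compact; for all large $\gamma$, $R$ is convex at $p_\gamma$ and, on $D\cap\operatorname{cl}V$, the maps $S_1(\cdot,\lambda_\gamma)$ and $S_2(\cdot,\lambda_\gamma)$ coincide, are lsc, have closed graph, and have convex values that meet $V$;*

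(iii) *if points $y_\gamma\in E(\lambda_\gamma)\setminus S(\lambda_\gamma,p_\gamma)$ form a convergent net in the boundary of $V$, then for some $\gamma$ there is $w\in S_2(y_\gamma,\lambda_\gamma)\cap V$ such that $w-y_\gamma$ is a retreat direction at $(y_\gamma,p_\gamma)$.*

*Then every such $x_0$ is persistent. Hence $S$ is $U$-lower-level closed at $(\lambda_0,p_0)$, and lsc there if $U=\emptyset$.*

*Proof.* If $x_0$ is not persistent, there are a member $V$ of the base and a net $(\lambda_\gamma,p_\gamma)\to(\lambda_0,p_0)$ with $S(\lambda_\gamma,p_\gamma)\cap\operatorname{cl}V=\emptyset$. By (i), a tail of this net is $V$-critical.

For large $\gamma$, assumption (ii) gives all hypotheses of Lemma 2.1 except $(*)$, with $C=D$ and $K=S_2(\cdot,\lambda_\gamma)$. The conclusion of the lemma is false, so $(*)$ fails at some point $y_\gamma$ of the compact set $(D\cap\operatorname{cl}V)\setminus V$. A convergent subnet contradicts (iii).

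Finally, if $S(\lambda_\gamma,p_\gamma)\subseteq\operatorname{cl}U$ along a net tending to $(\lambda_0,p_0)$, then every persistent solution lies in $\operatorname{cl}U$. This gives the remaining assertions. □

**Remark 3.1.** Theorem 3.1 contains Theorems 3.1 and 3.2 of [1]. The lower semicontinuity of $E(\cdot)\setminus\operatorname{cl}U$ assumed there gives (i). For $z\in S_2(x_0,\lambda_0)$, the assumptions of [1] on $T,F,G$ exclude a net tending to $(x_0,z,p_0)$ along which $R$ fails. Since $S_2$ is assumed usc with compact value at $(x_0,\lambda_0)$, it follows that $Q(y,p)\cap S_2(y,\lambda)=\emptyset$ for all $(y,\lambda,p)$ near $(x_0,\lambda_0,p_0)$. Thus there is no $V$-critical net for small $V$, and (ii) and (iii) are vacuous. In this situation the proof does not use local convexity of $X$ either.

For $X=R^n$, let $\mathcal B_A$ be the set of $b$ such that $K_A(b)$ is nonempty, bounded and contained in $D$. Let $\Sigma_A(b,p)$ be the solution set for $S_1=S_2\equiv K_A(b)$.

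**Corollary 3.1.** *Let $D\subseteq R^n$ be convex and either open or closed. Let $R$ be convex at every $p$ and satisfy the chord condition at $p_0$. Then $\Sigma_A$ is lsc at $(b_0,p_0)$, relative to $\mathcal B_A\times\Pi$, for every $A$ and every $b_0\in\mathcal B_A$.*

*Proof.* Apply Theorem 3.1 with $\Lambda=\mathcal B_A$ and small open balls $V$ centered at a solution $x_0$. Assumptions (i) and (ii) follow from the hypotheses and (2.1).

In (iii), let $y_\gamma\to y_0$. Then $y_0\in K_A(b_0)\setminus\{x_0\}$, so $y_0-x_0$ is nonimproving at $(x_0,p_0)$. By the chord condition, $x_0-y_0$ is a retreat direction at $(y_\gamma,p_\gamma)$ for large $\gamma$. The points
$$w_\gamma=y_\gamma+\tfrac12(x_0-y_0)$$
converge to $\frac12(x_0+y_0)\in V$. If $\langle a_i,x_0-y_0\rangle\le0$, then $w_\gamma$ satisfies the $i$th constraint because $y_\gamma$ does. Otherwise the midpoint satisfies this constraint strictly at $b_0$. Hence $w_\gamma\in K_A(b_\gamma)\cap V$ for large $\gamma$, which proves (iii). □

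## 4. Lower semicontinuity under slowly moving constraints

Let $X$ be a Banach space, let $\mathcal B$ be a subset of a normed space, and let $K_1,K_2:\mathcal B\to2^D$. The problem with frozen constraints has the solution set
$$\Sigma(b,p)=\{x\in K_1(b)\mid R(x,z,p)\text{ for all }z\in K_2(b)\}.$$
A *motion of speed $\ell$* is a map $\mathbf b:\operatorname{cl}D\times\Lambda\to\mathcal B$, for some topological space $\Lambda$, which is continuous in $\lambda$ and $\ell$-Lipschitz in $x$. With $S_i(x,\lambda)=K_i(\mathbf b(x,\lambda))$, the solution set of $(\mathrm P_{\mathrm r\alpha})$ is
$$S^{\mathbf b}(\lambda,p)=\{x\mid x\in\Sigma(\mathbf b(x,\lambda),p)\}.$$
The next theorem applies to all four problems $(\mathrm P_{\mathrm r\alpha})$, and $R$ need not be convex.

**Theorem 4.1.** *Assume that $\Sigma$ has nonempty closed values, and let $\kappa>0$. Consider the statements*

(a) *$\Sigma(\cdot,p)$ is $\kappa$-Lipschitz for each $p$, and $\Sigma(b,\cdot)$ is lsc for each $b$;*

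(b) *$S^{\mathbf b}$ is lsc on $\Lambda\times\Pi$ for every motion of speed $\ell<1/\kappa$.*

*Then* (a) *implies* (b). *It also implies that, for these motions, $S^{\mathbf b}$ has nonempty values and*
$$H\big(S^{\mathbf b}(\lambda,p),S^{\mathbf b}(\lambda',p)\big)\le\frac{\kappa}{1-\kappa\ell}\,\sup_x\|\mathbf b(x,\lambda)-\mathbf b(x,\lambda')\|.\tag{4.1}$$
*If $\mathcal B$ is convex and each $\Sigma(\cdot,p)$ has closed graph in $\mathcal B\times X$, then* (b) *implies* (a).

*Proof.* Assume (a). The map $x\mapsto\Sigma(\mathbf b(x,\lambda),p)$ is $\kappa\ell$-Lipschitz on $\operatorname{cl}D$. By Proposition 1.1(iii), $S^{\mathbf b}$ has nonempty values and, for $x\in S^{\mathbf b}(\lambda_0,p_0)$ and $b_0=\mathbf b(x,\lambda_0)$,
$$(1-\kappa\ell)\operatorname{dist}\big(x,S^{\mathbf b}(\lambda,p)\big)\le\kappa\|\mathbf b(x,\lambda)-b_0\|+\operatorname{dist}\big(x,\Sigma(b_0,p)\big).$$
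This gives (b), and (4.1) follows on taking $p=p_0$.

Now assume (b) and the additional hypotheses. Constant motions show that $\Sigma(b,\cdot)$ is lsc. Fix $p$, distinct $b,b'\in\mathcal B$, a point $x\in\Sigma(b,p)$, and $0<\ell<1/\kappa$. Put $\beta=\|b-b'\|$ and $b_t=b+t(b'-b)$. The set
$$\Omega=\{(t,u)\in[0,1]\times X\mid u\in\Sigma(b_t,p)\}$$
is complete for the metric
$$\varrho\big((t,u),(t',u')\big)=\max\{|t-t'|,\ \ell\|u-u'\|/\beta\}.$$
Apply Proposition 1.1(ii) to $g(t,u)=-t$ and the point $(0,x)$. We obtain $(\bar t,\bar u)\in\Omega$ with $\ell\|\bar u-x\|/\beta\le\bar t$ and
$$\varrho\big((t,u),(\bar t,\bar u)\big)>t-\bar t\quad\text{for all other }(t,u)\in\Omega.\tag{4.2}$$

Suppose that $\bar t<1$. For $\lambda\in[0,1]$, define
$$\tau(u,\lambda)=\min\{1,\ \bar t+\lambda+\ell\|u-\bar u\|/\beta\},\qquad\mathbf b(u,\lambda)=b_{\tau(u,\lambda)}.$$
This is a motion of speed $\ell$, and $\bar u\in S^{\mathbf b}(0,p)$. By (b), for some small $\lambda>0$ there is $u\in S^{\mathbf b}(\lambda,p)$ with $t:=\tau(u,\lambda)<1$. Then $(t,u)\in\Omega$ and
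$$t-\bar t=\lambda+\ell\|u-\bar u\|/\beta>0.$$
Hence $\varrho((t,u),(\bar t,\bar u))=t-\bar t$, contradicting (4.2).

Thus $\bar t=1$ and $\operatorname{dist}(x,\Sigma(b',p))\le\beta/\ell$. Letting $\ell\uparrow1/\kappa$ and exchanging $b$ and $b'$ proves (a). □

We now determine from the data when such a $\kappa$ exists for polyhedral constraints. From here on, $K_1=K_2=K_A$. For a unit vector $d$, let $A_d$ be the matrix with rows $\pm d,\pm d_2,\dots,\pm d_n$, where $d,d_2,\dots,d_n$ is an orthonormal basis. Every segment parallel to $d$ has the form $K_{A_d}(b)$.

**Theorem 4.2.** *Let $D\subseteq R^n$ be convex and either open or closed, and let $R$ be convex at every $p$. Consider the statements*

(a) *$R$ satisfies the chord condition at every $p$ and the cone condition with some gauge $\delta$;*

(b) *for every $A$, $\Sigma_A$ has nonempty compact values, is lsc in $p$, and is $\kappa$-Lipschitz in $b\in\mathcal B_A$ for some $\kappa$ independent of $p$;*

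(c) *for every $A$ there is $\ell>0$ such that $S^{\mathbf b}$ is lsc on $\Lambda\times\Pi$ for every motion of speed $\ell$ with values in $\mathcal B_A$;*

(d) *statement* (c) *holds for each matrix $A_d$, with the motions restricted to those whose constraint sets are segments parallel to $d$.*

*Then* (a)⇒(b)⇒(c)⇒(d). *Under* (a) *one may take $\kappa=\kappa(A,\delta)$ and any $\ell<1/\kappa$, and* (4.1) *holds. If $D$ is open and $R$ is reversible, the four statements are equivalent.*

*Proof.* (a)⇒(b). Lemma 2.1, with $V=R^n$ and $K\equiv C=K_A(b)$, shows that $\Sigma_A(b,p)\ne\emptyset$. This set is closed in $K_A(b)$ because $Q(\cdot,p)$ has open graph. Lower semicontinuity follows from Corollary 3.1.

Let $\kappa=\kappa(A,\delta)$, $x\in\Sigma_A(b,p)$, $b'\in\mathcal B_A$ and $r>\kappa\|b-b'\|$. By (2.1), the open ball $V$ with center $x$ and radius $r$ meets $K_A(b')$. Consider $y\in K_A(b')$ with $|y-x|=r$, and take $d$ from Lemma 2.2. Since $x$ is a solution and $x+td\in K_A(b)$ for small $t>0$, the direction $d$ is nonimproving at $(x,p)$. By the cone condition, $-d$ is a retreat direction at $(y,p)$. Moreover, $y-td\in K_A(b')\cap V$ for small $t>0$.

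Thus $(*)$ holds for $K\equiv C=K_A(b')$, and Lemma 2.1 gives $\operatorname{dist}(x,\Sigma_A(b',p))\le r$. Letting $r\downarrow\kappa\|b-b'\|$ proves (b).

The implication (b)⇒(c) and estimate (4.1) follow from Theorem 4.1. The implication (c)⇒(d) is trivial.

(d)⇒(a), for open $D$ and reversible $R$. Let $\delta(d)$ be the speed which (d) provides for $A_d$. We first prove:
$$\text{if }d\text{ is nonimproving at }(x,p),\text{ it is nonimproving at }(y,p)\text{ for all }y\in D\cap(x+\Gamma_\delta(d)).\tag{4.3}$$
Write $y=x+se$, where $s>0$, $e=d+k$, $k\perp d$ and $|k|<\delta(d)$. The set of points at which $d$ is improving, for the given $p$, is open and omits $x$. Suppose that it contains $y$. Then there are $u_0\in[x,y)$ and $\varepsilon>0$ such that $d$ is nonimproving at $u_0$ and improving at $u_0+te$ for $0<t\le\varepsilon$. Decrease $\varepsilon$ so that $u_0+[0,\varepsilon]k+[0,\varepsilon]d\subseteq D$.

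Let $\tau(u)$ be the point of $[0,\varepsilon]$ nearest to $\langle u-u_0,d\rangle$, and consider the segments
$$J(u,\lambda)=u_0+\tau(u)k+[\lambda,\varepsilon]d,\qquad 0\le\lambda\le\varepsilon/2.$$
They are the constraint sets of a motion $\mathbf b$ in $\mathcal B_{A_d}$ of speed $|k|<\delta(d)$. Since $k\perp d$, the points $u$ with $u\in J(u,\lambda)$ are exactly the points $u_0+te$ with $\lambda\le t\le\varepsilon$.

For $\lambda=0$, the point $u_0$ is a solution: it is the initial point of $J(u_0,0)$, and $d$ is nonimproving there. For $\lambda>0$, no point $u_0+te$ with $\lambda\le t<\varepsilon$ is a solution, since $d$ is improving there and points into the segment. Hence $S^{\mathbf b}(\lambda,p)\subseteq\{u_0+\varepsilon e\}$ for $\lambda>0$. This contradicts (d) and proves (4.3).

The set $D\cap(x+\Gamma_\delta(d))$ is open, so (4.3) and reversibility give the cone condition.

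For the chord condition, let $x,y\in D$ and let $y-x=sd$, with $s>0$ and $|d|=1$, be nonimproving at $(x,p_0)$. The segments $[x,y]+h$, with $h$ near $0$ as parameter, define a motion of speed $0$. The point $x$ is a solution at $(0,p_0)$. By (d), for all $(h,p)$ near $(0,p_0)$ there is a solution $x'\in[x,y)+h$. Then $d$ is nonimproving at $(x',p)$, and by (4.3) also at $(y+h,p)$. Thus $d$ is nonimproving throughout an open neighborhood of $(y,p_0)$. By reversibility, $-d$ is a retreat direction throughout that neighborhood. □

The following example shows that state-dependent constraints require strictly more than state-independent ones.

**Example 4.1.** Consider (QVI) on $R^2$ with $T(x)=(x_1^3-x_2,\ x_1+x_2)$. This operator is continuous and strictly monotone, so the chord condition holds. By Corollary 3.1, every $\Sigma_A$ is lsc. However, $d=(1,0)$ is nonimproving at $0$ and improving at $(s,ks)$ whenever $k>0$ and $0<s<\sqrt k$. The construction in the last proof therefore gives motions of arbitrarily small speed for which $S^{\mathbf b}$ is not lsc.

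Reversibility cannot be omitted from the equivalence.

**Example 4.2.** Consider (QVI) on $R^2$ with $\mathrm r=\mathrm w$, $\Pi=\{0\}\cup\{1/j\mid j\ge1\}$ and $T(x,p)=\{(p,-1),(-2p,1)\}$. The improving directions are those with $pv_1<v_2<2pv_1$. On a segment parallel to $d$, the solution set is the whole segment or one endpoint, and the choice depends only on $d$ and $p$. For small $p$ it is the whole segment. So (d) holds by Theorem 4.1. On a square, however, every point is a solution for $p=0$, while no interior point is a solution for $p>0$. So (c) fails.

## 5. Special cases

We first make the cone condition explicit for (QVI) and then verify it for traffic networks. Unless stated otherwise, $T$ does not depend on a parameter.

### 5.1. Quasivariational inequalities

**Corollary 5.1.** *Let $D\subseteq R^n$ be open and convex, and let $T:D\to R^n$ be continuous. Each of the statements* (b), (c), (d) *of Theorem 4.2 holds for* (QVI) *if and only if there is a gauge $\delta$ such that, for all $x,y\in D$ and all unit vectors $d$,*
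$$\big[\langle T(x),d\rangle\ge0,\ y-x\in\Gamma_\delta(d)\big]\Longrightarrow\big[\langle T(y),d\rangle\ge0\big].$$

*Proof.* The inequality $\langle T(y),d\rangle\ge0$ is equivalent to $d$ being nonimproving at $y$, and also to $-d$ being a retreat direction there. Apply Proposition 2.1, Remark 2.1 and Theorem 4.2. □

**Definition 5.1.** A multifunction $T:D\to2^{R^n}$ is *cone monotone* with gauge $\delta$ if $\langle t'-t,d\rangle\ge0$ whenever $t\in T(x)$, $t'\in T(y)$ and $y-x\in\Gamma_\delta(d)$.

Such a map is monotone. For constant gauges this is essentially the $\delta$-monotonicity studied in [18]. Nonconstant gauges allow degenerate operators.

Suppose that $T$ is cone monotone and usc with nonempty compact values, and let $\mathrm r=\mathrm w$. If $d$ is nonimproving at $x$, then $\langle t,d\rangle\ge0$ for some $t\in T(x)$. Hence $\langle t',d\rangle\ge0$ for all $t'\in T(y)$ when $y-x\in\Gamma_\delta(d)$, and $-d$ is a retreat direction at $y$. By Remark 2.1, statement (a) of Theorem 4.2 holds.

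**Proposition 5.1.**

(i) *A nonnegative linear combination of finitely many cone monotone maps is cone monotone with the minimum of their gauges.*

(ii) *If $T$ is cone monotone with gauge $\delta$ and $B$ is a matrix, then $x\mapsto B^\top T(Bx)$ is cone monotone with a gauge depending only on $B$ and $\delta$.*

(iii) *In dimension one, every monotone map is cone monotone with every gauge.*

(iv) *Let $\mathcal G$ be a finitely generated convex cone of matrices. Suppose that, for all $G\in\mathcal G$ and all $d$, either $\langle Gd,d\rangle>0$ or $G^\top d=0$. Then all $C^1$ maps on convex sets with Jacobians in $\mathcal G$ are cone monotone with a common gauge.*

*Proof.* Assertions (i) and (iii) follow from the definition.

(ii) If $Bd=0$, the required inner product vanishes. Otherwise choose the new gauge at $d$ so small that $B(d+k)$ lies in the open cone $\Gamma_\delta(Bd/|Bd|)$ for all admissible $k$.

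(iv) For each generator $G$ we have
$$\langle G(d+k),d\rangle=\langle Gd,d\rangle+\langle k,G^\top d\rangle\ge0$$
for small $|k|$. One bound $|k|<\delta(d)$ serves for all generators, and hence for all of $\mathcal G$. Finally, $T(y)-T(x)=G(y-x)$, where $G\in\mathcal G$ is the mean of the Jacobian over $[x,y]$. □

The next result treats weak and strong multivalued problems in which $T$ itself need not be monotone.

**Corollary 5.2.** *Let $D\subseteq R^n$ be open and convex. Let $T(x)=\{T_\xi(x)\mid\xi\in\Xi\}$ be usc with nonempty compact convex values, where the maps $T_\xi:D\to R^n$ are continuous and cone monotone with a common gauge $\delta$. For both $\mathrm r=\mathrm w$ and $\mathrm r=\mathrm s$, the map $\Sigma_A$ is $\kappa(A,\delta)$-Lipschitz on $\{b\in\mathcal B_A\mid\Sigma_A(b)\ne\emptyset\}$. Consequently, $S^{\mathbf b}$ is lsc for all motions in this set of speed less than $1/\kappa(A,\delta)$.*

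*Proof.* Put $\kappa=\kappa(A,\delta)$, and let $\Sigma_\xi$ be the frozen solution map of $T_\xi$. If $\mathrm r=\mathrm w$, the minimax theorem gives $\Sigma_A=\bigcup_\xi\Sigma_\xi$. Each $\Sigma_\xi$ is $\kappa$-Lipschitz by Theorem 4.2, and hence so is the union.

If $\mathrm r=\mathrm s$, then $\Sigma_A=\bigcap_\xi\Sigma_\xi$. Let $x\in\Sigma_A(b)$, and let $y$ be a point of $\Sigma_A(b')$ nearest to $x$. Suppose that $|y-x|>\kappa\|b-b'\|$, and take $d$ from Lemma 2.2. Then $\langle T_\xi(x),d\rangle\ge0\ge\langle T_\xi(y),d\rangle$ for every $\xi$. By cone monotonicity, $\langle T_\xi(\cdot),d\rangle$ vanishes on the open set
$$O=D\cap(x+\Gamma_\delta(d))\cap(y-\Gamma_\delta(d)).$$
If $u,u+sd\in O$ and $h\in R^n$, monotonicity therefore gives
$$\langle T_\xi(u+sd+\varepsilon h)-T_\xi(u),h\rangle\ge0$$
for small $\varepsilon>0$. Letting $\varepsilon\downarrow0$ and varying $h$, we obtain $T_\xi(u+sd)=T_\xi(u)$.

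For all small $t>0$ we have $y-td\in O\cap K_A(b')$. By continuity, $T_\xi(y-td)=T_\xi(y)$ for every $\xi$, and this vector is orthogonal to $d$. Hence $y-td\in\Sigma_A(b')$. This point is nearer to $x$ than $y$ is, a contradiction.

In both cases the values of $\Sigma_A$ are closed, so the last assertion follows from Theorem 4.1. □

By Proposition 5.1(i), the $T_\xi$ may be the convex combinations of finitely many continuous cone monotone maps. This covers the corresponding weak and strong vector quasivariational inequalities.

### 5.2. Traffic network problems

Consider a network with $m$ paths, $a$ links and $l$ origin-destination pairs. Let $\Delta$ be the link-path incidence matrix and $\phi$ the pair-path incidence matrix. We use the model of [1] with additive link costs, and measure the tolerance separately for each pair. The feasible path flows form the set
$$K(b)=\{x\in R^m\mid \underline x\le x\le\overline x,\ \ \rho-\varepsilon\le\phi x\le\rho+\varepsilon\},\qquad b=(-\underline x,\ \overline x,\ \varepsilon-\rho,\ \rho+\varepsilon).$$
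Here $\underline x\ge0$, $\rho$ is the demand vector and $\varepsilon\ge0$ is the tolerance vector. The upper capacities $\overline x$ may be omitted. Let $\mathcal B$ be the set of these $b$ for which $K(b)\neq\emptyset$.

The path cost is $T(x)=\Delta^\top c(\Delta x)$, where
$$c(v)=c_1(v_1)\times\dots\times c_a(v_a)+g(v),\qquad v\in R^a_+.$$
By *equilibria* we mean the solutions of (QVI) with $\mathrm r=\mathrm w$ and $D=R^m_+$.

**Corollary 5.3.** *Assume that*

(a) *each $c_e:R_+\to2^R$ is monotone and usc, with nonempty compact values;*

(b) *$g$ is $C^1$, and each of its Jacobians $G$ satisfies*
$$\sum_{j\ne i}|G_{ij}|\le G_{ii},\qquad\sum_{j\ne i}|G_{ji}|\le G_{ii}\qquad\text{for all }i.\tag{5.1}$$

*Then the following hold with a constant $\kappa$ that depends only on $\Delta$ and $\phi$, and not on the costs.*

(i) *For $b\in\mathcal B$, the equilibrium set is nonempty, compact and convex. It is $\kappa$-Lipschitz in $b$ and has a Lipschitz selection.*

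(ii) *Suppose that the demands, tolerances and capacities depend on the flow and on $\lambda$ through a motion in $\mathcal B$ of speed $\ell<1/\kappa$. Then the equilibrium set is nonempty, is lsc in $\lambda$, and satisfies* (4.1).

*Proof.* The matrices satisfying (5.1) form a polyhedral, hence finitely generated, cone $\mathcal G$. For $G\in\mathcal G$, let $r_i\ge0$ and $s_i\ge0$ be the slacks in the first and second inequalities of (5.1). Then
$$\langle Gd,d\rangle=\frac12\sum_{i\ne j}|G_{ij}|\big(d_i+\operatorname{sgn}(G_{ij})d_j\big)^2+\frac12\sum_i(r_i+s_i)d_i^2\ge0.$$
If this number is zero, then $G_{ij}d_i=-|G_{ij}|d_j$ for $i\ne j$, and $s_jd_j=0$. It follows that $(G^\top d)_j=s_jd_j=0$ for every $j$. Thus Proposition 5.1(iv) applies to $g$.

By the other parts of that proposition, $T$ is cone monotone with a gauge depending only on $\Delta$. Theorems 4.2 and 4.1 now give all assertions except convexity and the selection.

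For convexity we use Minty's argument. By monotonicity, an equilibrium $x$ satisfies $\langle t',z-x\rangle\ge0$ for all $z\in K(b)$ and $t'\in T(z)$. Conversely, if $x\in K(b)$ satisfies these inequalities, apply them at $x+s(z-x)$ and let $s\downarrow0$. Upper semicontinuity and compactness give $t\in T(x)$ with $\langle t,z-x\rangle\ge0$. The equilibrium set is therefore an intersection of $K(b)$ with half-spaces. By Proposition 1.1(iv), its Steiner point is a Lipschitz selection. □

The costs here may be asymmetric, constant on intervals, or multivalued at jumps. Neither path flows nor link flows need be unique. For $g=0$, part (i) is close to the smoothing theorems for separable convex programs [13, 14], and it gives in particular the continuous selection asked for in [7, Remark 2]. For symmetric linear $g$, a related bound for diagonally dominant weights appears in [12]. Those results concern minimization problems, whereas $g$ need not have a potential. In contrast to [11, 20], no strict monotonicity is required.

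**Remark 5.1.** Costs may be perturbed as well. Suppose that $c(v,\mu)$ is jointly usc, and that each $c(\cdot,\mu)$ satisfies (a) and (b) and is strictly monotone. Let $y-x$ be nonimproving at $(x,\mu_0)$. If $\Delta(y-x)=0$, then $y-x$ is orthogonal to all path cost vectors. Otherwise $\langle t,y-x\rangle>0$ for all $t\in T(y,\mu_0)$, and this persists near $(y,\mu_0)$. So the chord condition holds, and the equilibrium set in (ii) is lsc jointly in $(\lambda,\mu)$. Some additional assumption is needed here, as two parallel links with constant costs $1$ and $1+\mu$ show.

Finally, the right-hand sides in (5.1) cannot be replaced by $(1+\theta)G_{ii}$ for any $\theta>0$, even for monotone affine costs.

**Example 5.1.** Take two parallel links, zero tolerance, $0<\theta\le1$, and
$$c(v)=\big(v_1+(1+\theta)v_2,\ \ (1-\theta)v_1+v_2+\theta\big).$$
This map is monotone and satisfies the relaxed inequalities. For demand $\rho$, the first cost minus the second equals $\theta(\rho-1)$. The only equilibrium is therefore $(\rho,0)$ when $\rho<1$ and $(0,\rho)$ when $\rho>1$. At $\rho=1$ every feasible flow is an equilibrium. The equilibrium set is not lsc there and has no continuous selection.
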